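# Matching Any Sign-Blind Two-Sample Test on Binned Data, up to a Constant Factor, with a Learned Weighted $L_2^2$ Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Ding, Diao and Tarokh test the equality of two distributions by learning a weight function on part of the data and estimating a weighted $L_2^2$ divergence on the rest. We study how powerful this design can be, for the histogram kernel and Poisson sampling. Call a test *sign-blind* if it ignores which sample has the larger count in each cell. Given any sign-blind test with sample size $n$ and level $\alpha\le 1/10$, we construct a rule for learning a nonnegative weight. The resulting weighted test has sample size $Cn/\delta^2$ and level $\alpha$, and its power is at least $1-\delta$ wherever the given test has power at least $3/4$. The constant $C$ is absolute, and no smoothness, sparsity or convexity is assumed. Consequently, the design is minimax optimal, up to an absolute constant, over every class of alternatives that is closed under exchanging the two distributions on any set of cells. We also give a version for fixed sample sizes. In contrast, we show that maximizing the empirical power criterion over a family of weights can square the required sample size.

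## I. Introduction

When two populations differ only on a small part of the sample space, a test gains power by concentrating on that part, but the analyst rarely knows where it is. Let $f$ and $g$ be densities on $\mathbb R^d$, and consider the hypothesis $\mathcal H_0: f=g$. The classical tests of [2], [3] estimate $\int(f-g)^2$. Deng, Ding, Diao and Tarokh [1] replaced this quantity by

$$D(f,g;w)=\int (f-g)^2w .$$

They pick $w$ from a parametric family by maximizing a studentized estimate on training data, and then test on the remaining data. Their theory concerns asymptotic normality and consistency for fixed $f$ and $g$.

This leaves open how the design compares with the best possible test. The design looks restrictive: the kernel is fixed, the final statistic is quadratic, and the training data can only say where to look. In Gaussian noise, quadratic statistics with fixed weights are optimal over ellipsoids [4] and other quadratically convex sets [5], but spatially inhomogeneous alternatives call for nonquadratic statistics [6], [7].

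The closest results on learned weights concern $\ell_1$ closeness testing. Weights estimated from separate data give a minimax optimal test in [8]. Combined with other tests, they give local optimality up to logarithms in [9]. Other methods learn a whole kernel [10], [11], a signed witness function [12], or a classifier, and classifiers are optimal or nearly so for several specific classes [13]. To our knowledge, the earlier optimality results for weighted quadratic tests either treat particular classes or assume convexity.

We show that one symmetry suffices. We partition the sample space into cells and use the histogram kernel. The weighted statistic then does not depend on which sample is larger in a given cell. Under Poisson sampling, we prove that **every test with this symmetry is matched by a weighted $L_2^2$ test with a learned weight, at a constant-factor cost in sample size**. Here "matched" means that the level is the same and that the power is high wherever the given test has power $3/4$. The factor does not depend on the test, the level, the number of cells or the distributions. Thus, for these tests, detecting a difference implies being able to learn a weight that magnifies it. This holds even when most cells that matter in the test sample are empty in the training sample.

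The learning rule depends on the test to be matched. Our constants are large, and we do not treat smooth convolution kernels.

The paper is organized as follows. Section II defines the statistic and the class of competing tests. Section III constructs the weight and states the main theorems. Section IV gives examples, including one on the selection rule of [1]. All proofs are in the Appendix.

## II. Test Statistics

*Notation:* We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The symbols $C$ and $c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. The level is $\alpha\in(0,1/10]$, and $L=\log(1/\alpha)$. A *sign* is a $\pm1$ random variable, and it is *fair* if its mean is zero.

### A. The Weighted Statistic and Its Calibration

Fix cells $Q_1,\dots,Q_K$ that partition the sample space, and let $p_c=\int_{Q_c}f$ and $q_c=\int_{Q_c}g$. More generally, a *pair* $(p,q)$ consists of two nonnegative vectors with $\sum_c(p_c+q_c)=2$. The null pairs are those with $p=q$.

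*Assumption 1 (Poisson sampling):* A sample of size $m$ consists of independent counts $X_c\sim\mathrm{Poi}(mp_c)$ and $Y_c\sim\mathrm{Poi}(mq_c)$, $1\le c\le K$.

This assumption is in force everywhere except in Theorem 4. Assigning the observations to parts at random divides such a sample into independent samples of smaller sizes.

Put $N_c=X_c+Y_c$ and $\Delta_c=X_c-Y_c$. Given $N=(N_c)$, the $\Delta_c$ are independent, and $\Delta_c$ is a sum of $N_c$ independent signs with mean
$$\eta_c=\frac{p_c-q_c}{p_c+q_c}.$$
Throughout, $0/0=0$. For a weight $w\in[0,\infty)^K$, define

$$U(w)=\sum_c w_c(\Delta_c^2-N_c),\qquad \hat\sigma^2(w)=2\sum_c w_c^2N_c(N_c-1),\qquad T(w)=\frac{U(w)}{\hat\sigma(w)} .$$

This is the Poisson form of the statistic of [1], with the kernel replaced by the indicator that two points share a cell. The population counterpart of $T(w)$ is $mR(w)$, where

$$R(w)=\frac{\sum_c w_c(p_c-q_c)^2}{\big(2\sum_c w_c^2(p_c+q_c)^2\big)^{1/2}} .$$

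For cubes of side $h$, $R(w)$ is $h^{d/2}$ times the power criterion $D/\sigma$ of [1], evaluated at the binned densities.

Let $t_\alpha(w)$ be the $(1-\alpha)$-quantile of $U(w)$ when $N$ is held fixed and all signs are redrawn as fair signs. The *weighted test* rejects if $U(w)>t_\alpha(w)$. Since $\hat\sigma(w)$ depends only on $N$, this is also the randomization test based on $T(w)$. A *split weighted test* learns $w$ from one sample and applies the weighted test to an independent sample.

**Lemma 1:** Fix $w$ and take a sample of size $m$.

(a) If $p_c=q_c$ whenever $w_c>0$, the weighted test rejects with probability at most $\alpha$.

(b) For every $H>0$,
$$t_\alpha(w)\le 4HL+\frac1H\sum_c w_c^2N_c(N_c-1)+\sum_c (N_c-1)_+(w_cN_c-H)_+ . \tag{1}$$

(c) Let $\rho=mR(w)$. If $\rho\ge1$, then $P\{U(w)\le EU(w)/2\}\le16/\rho$. If $\rho\ge200L$, the weighted test has power at least $9/10$.

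By (a), every split weighted test has level $\alpha$.

### B. Sign-Blind Tests

A test is a function $\varphi$ of the counts with values in $[0,1]$. It is *sign-blind* if it depends only on $(N_c,|\Delta_c|)_{c\le K}$. A randomized rule for choosing a weight is sign-blind if the conditional law of its output depends only on these quantities.

Examples include chi-square tests such as that of [14], and tests that threshold or scan the $|\Delta_c|$. They also include every test built from the statistics $T(w)$, even one that maximizes over a family of weights and reuses all the data.

*Assumption 2:* $\varphi$ is a sign-blind test on a sample of size $n$.

We say that $\varphi$ *detects* $(p,q)$ if
$$E_{p,q}\varphi\ge 3/4\quad\text{and}\quad E_{r,r}\varphi\le\alpha,\qquad\text{where } r=(p+q)/2 .$$
A test of level $\alpha$ detects every pair at which it has power at least $3/4$.

## III. Learning the Weight Function

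### A. How can a test be turned into a weight?

We give large weight to the cells that have a large influence on the decision of $\varphi$.

*Step 1 (influences).* Given a data set, let $M_c$ be $\alpha$ plus the mean of $\varphi$ when $N$ and $\Delta_1,\dots,\Delta_c$ are kept and the signs in the later cells are redrawn as fair signs. Let $E_c^0$ denote averaging over fair signs in cell $c$, so that $E_c^0M_c=M_{c-1}$. Define $I_c\ge0$, $S_c$ and $\omega_c$ by

$$I_c^2=E_c^0\Big(\sqrt{M_c/M_{c-1}}-1\Big)^2,\qquad S_c=\sum_{i\le c}I_i^2,\qquad \omega_c=\frac{L\,I_c}{2(L+S_c)} . \tag{2}$$

The number $\omega_c$ depends only on $N$ and $|\Delta_1|,\dots,|\Delta_{c-1}|$. Moreover,

$$0\le\omega_c\le1,\qquad \sum_c\omega_c^2\le L,\qquad \omega_c=0\ \text{ if }N_c\le1 . \tag{3}$$

The first property holds because $I_c^2\le2$. The second holds because $\sum_c (S_c-S_{c-1})/(L+S_c)^2\le1/L$. The third holds because $|\Delta_c|=N_c$ when $N_c\le 1$.

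*Step 2 (profiles).* The test sample will occupy different cells from the training sample. We therefore need the influence that a cell would have at other counts.

Take two samples $Z,Z'$ of size $n$, viewed as vectors with coordinates $(N_c,\Delta_c)$, and a uniform random permutation $\pi$ of the cells. Let $Z^{(k)}$ agree with $Z'$ on $\pi(1),\dots,\pi(k)$ and with $Z$ elsewhere. For $c=\pi(k)$, the *profile* $u_c(v)$, $v=0,1,2,\dots$, is the value of $\omega_c$ on $Z^{(k)}$ after $N_c$ is replaced by $v$.

*Step 3 (weights).* Take four more independent samples, of sizes $n$, $n$, $8n$ and $720n$. Denote their pooled counts by $N_c'$, $N_c''$, $V_c$ and $N_c^\circ$, and the differences in the last sample by $\Delta_c^\circ$. Put

$$J_c=1\wedge\Big\{u_c(N_c')\exp\Big(\frac{(\Delta_c^\circ)^2}{16N_c^\circ}\Big)\Big\},\qquad
W_c=\frac{J_c}{N_c''+1}+\frac{8^{-V_c/2}\,u_c(V_c+2)}{\sqrt{(V_c+1)(V_c+2)}} . \tag{4}$$

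The first term of $W_c$ combines the influence of a cell with the evidence found in it. The second term accounts for counts far above their mean, such as two observations in a cell that is usually empty.

*Step 4 (averaging).* Repeat Steps 2 and 3 independently $s$ times, and let $\hat w$ be the average of the $s$ vectors $W$.

The rule is sign-blind and uses a training sample of size $732sn$.

### B. Localization and Optimality

**Theorem 1:** Under Assumptions 1 and 2, let $\delta\in(0,1)$ and $s=\lceil C/\delta\rceil$. For every pair detected by $\varphi$, with probability at least $1-\delta$,
$$nR(\hat w)\ge c_0\sqrt{\delta\log(1/\alpha)} .$$

**Theorem 2:** In the setting of Theorem 1, apply the weighted test with weight $\hat w$ to an independent sample of size $m\ge Cn/\delta^2$. This test has level $\alpha$ at every null pair, and power at least $1-\delta$ at every pair detected by $\varphi$.

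*Remark 1 (Computation):* The influences may be replaced by Monte Carlo estimates. Both theorems then hold for a weight computed with a number of calls to $\varphi$ that is polynomial in $K$, $1/\alpha$ and $1/\delta$. This is proved in the Appendix.

We next turn to minimax testing. An *exchange* swaps $p_c$ and $q_c$ on some set of cells. For a class $\mathcal A$ of pairs, let $\mathcal A^\pm$ consist of all exchanges of its members.

Let $n^*(\mathcal A)$ be the infimum of the sample sizes at which some test, sign-blind or not, has level $\alpha$ and power at least $3/4$ throughout $\mathcal A$. Let $n_w(\mathcal A)$ be the same infimum over split weighted tests with a sign-blind training rule, counting both samples.

**Theorem 3:** Under Assumption 1, for every $K$, every $\alpha\le1/10$ and every class $\mathcal A$,
$$n^*(\mathcal A^\pm)\le n_w(\mathcal A)\le C\,n^*(\mathcal A^\pm).$$
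In particular, if $\mathcal A=\mathcal A^\pm$, a split weighted test is minimax optimal among all tests, up to an absolute constant.

*Remark 2:* Every class defined by conditions on $p+q$ and $|p-q|$ satisfies $\mathcal A=\mathcal A^\pm$. This covers separation in any weighted $\ell_r$ norm or in Hellinger distance. It covers any restriction on the set where $p$ and $q$ differ, such as sparsity or connectedness. It also covers $\{\sup_{w\in\mathcal W}R(w)\ge\rho\}$ for any family $\mathcal W$, which is the class targeted in [1]. The theorem applies whether or not the minimax rate is known.

An exchange can alter the total masses of $p$ and $q$. The next result deals with this and returns to fixed sample sizes. For probability vectors $p$ and $q$, an *$\varepsilon$-exchange* is obtained by exchanging them on a set $\mathcal S$ of cells with $|\sum_{c\in\mathcal S}(p_c-q_c)|\le\varepsilon$ and then renormalizing both vectors.

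**Theorem 4:** Let $0<\varepsilon\le1/2$ and $0<\delta<1$. Let $\psi$ be any level $\alpha$ test based on the cell counts of exactly $n$ draws from each distribution. There is a level $\alpha$ procedure that takes at most
$$C\delta^{-2}\big(n+\varepsilon^{-2}\log(1/\alpha)\big)$$
draws from each distribution and runs a split weighted test on a random number of them. Its power at $(p,q)$ is at least $1-\delta$ whenever $\psi$ has power at least $19/20$ at every $\varepsilon$-exchange of $(p,q)$.

## IV. Examples

In this section $\alpha$ is fixed.

The first example shows the gain from learning. Let $p_c+q_c=2/K$ for all $c$. Let $p=q$ except in one unknown cell, where one of the two vanishes. Any fixed weight has $R(w)\le\sqrt2K^{-3/2}$ when this cell is the one of least weight. The test that rejects if some cell has $|\Delta_c|=N_c\ge\log_2(2K/\alpha)$ detects all these pairs with $n=O(K\log K)$. Theorem 1 therefore gives a learned weight with $R(\hat w)$ of order at least $1/(K\log K)$.

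The second example shows that Theorem 1 needs Assumption 2. Let $p_c=(1+\varepsilon e_c)/K$ and $q_c=(1-\varepsilon e_c)/K$, where the $e_c=\pm1$ are known and sum to zero. The statistic $\sum_c e_c\Delta_c$ detects this pair with $n=O(\varepsilon^{-2})$. By the Cauchy–Schwarz inequality, however, every weight has $R(w)\le\sqrt2\varepsilon^2/\sqrt K$.

The third example concerns the selection rule of [1], which can overfit when the family is large.

**Theorem 5:** For each integer $n\ge2$ there is a finite family $\mathcal W$ of weights on $n^2+2$ cells with the following properties. Let $\mathcal A=\{(p,q):\max_{w\in\mathcal W}nR(w)\ge1\}$.

(a) For fixed $\delta$, a split weighted test of total size $O(n)$ has power at least $1-\delta$ throughout $\mathcal A$.

(b) Suppose instead that the weight maximizes $|T(w)|$ over $\mathcal W$ on a training sample of integer size $k$, where $k\to\infty$ and $k=o(n^2)$. Then the power is at most $\alpha+o(1)$ at some pair of probability vectors in $\mathcal A$, whatever the size of the test sample.

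## V. Appendix

We use the following standard consequence of Hoeffding's lemma. If $\Delta$ is a sum of $v\ge1$ independent signs with mean $\eta$, then

$$E\exp\{t(\Delta-v\eta)^2/v\}\le(1-2t)^{-1/2},\qquad 0\le t<1/2. \tag{5}$$

### Proof of Lemma 1

Part (a) holds because, given $N$, all signs that enter $U(w)$ are fair.

For (b), cells with $N_c\le1$ contribute nothing to $U(w)$. For the other cells put $w_c'=w_c\wedge(H/N_c)$, and let $\theta=1/(4H)$. We have $e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$ for $0\le t\le1/4$. Under fair signs, (5) therefore gives
$$E\exp\{\theta w_c'(\Delta_c^2-N_c)\}\le\exp(2\theta^2w_c^2N_c^2)\le\exp\{4\theta^2w_c^2N_c(N_c-1)\}.$$
By Chernoff's bound, $U(w')$ exceeds the sum of the first two terms of (1) with probability at most $\alpha$. Since $\Delta_c^2-N_c\le N_c(N_c-1)$, the difference $U(w)-U(w')$ is at most the third term.

For (c), write $\mu_c=m(p_c+q_c)$. The variable $\Delta_c^2-N_c$ has mean $\mu_c^2\eta_c^2$ and variance $2\mu_c^2+4\mu_c^3\eta_c^2$. Let $A=EU(w)$ and $\sigma^2=E\hat\sigma^2(w)=2\sum_c w_c^2\mu_c^2$, so that $\rho=A/\sigma$. Since $w_c\mu_c\le\sigma/\sqrt2$, we have $\mathrm{Var}\,U(w)\le\sigma^2+3\sigma A$. Chebyshev's inequality gives
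$$P\{U(w)\le A/2\}\le4/\rho^2+12/\rho\le16/\rho .$$
Taking $H=\hat\sigma(w)$ in (1) makes the third term vanish and gives $t_\alpha(w)\le5L\hat\sigma(w)$. This bound is trivial if $\hat\sigma(w)=0$. By Markov's inequality, $P\{5L\hat\sigma(w)\ge A/2\}\le100L^2/\rho^2$. For $\rho\ge200L$, the two failure probabilities sum to less than $1/10$. ∎

### Three Lemmas for Theorems 1 and 2

Fix a pair detected by $\varphi$, and let $\lambda_c=n(p_c+q_c)$. Define
$$a(v,\eta)=\sqrt{v(v-1)}\,\eta^2(1+\eta^2)^{(v-2)/2},\qquad \chi(u,v,\eta)=\min\{L,\ u\,a(v,\eta),\ v\eta^2\}.$$
Note that
$$a(v,\eta)\le v\eta^2e^{v\eta^2/2}. \tag{6}$$

The first lemma shows that the influences overlap with the set where $p$ and $q$ differ. The Doob martingale of a test is also used in [15], and the square-root supermartingale below is the usual one from the theory of Hellinger processes [16].

**Lemma 2:** $E\big[L\wedge\sum_c\chi(\omega_c,N_c,\eta_c)\big]\ge L/800$.

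*Proof:* Let $F$ be a function of $v$ signs that is unchanged when all of them are reversed. Its Fourier–Walsh coefficients of odd degree vanish. Writing $E_\eta$ for expectation under independent signs of mean $\eta$, we get
$$E_\eta F-E_0F=\sum_{|\mathcal S|\ge2}\hat F(\mathcal S)\eta^{|\mathcal S|}.$$
The Cauchy–Schwarz inequality and the bound $\binom vj\le\binom v2\binom{v-2}{j-2}$ give
$$|E_\eta F-E_0F|\le a(v,\eta)\sqrt{\mathrm{Var}_0F}. \tag{7}$$

Let $\ell_c=M_c/M_{c-1}$, $a_c=a(N_c,\eta_c)$ and $\mathcal F_c=\sigma(N,\Delta_1,\dots,\Delta_c)$. Under fair signs in cell $c$, the variable $\sqrt{\ell_c}$ has mean $1-I_c^2/2$ and variance at most $I_c^2$. Since $\varphi$ is sign-blind, (7) applies and yields
$$E[\sqrt{\ell_c}\mid\mathcal F_{c-1}]\le\exp(I_ca_c-I_c^2/2).$$
Since $E_c^0\ell_c=1$, the Cauchy–Schwarz inequality also bounds the left side by $(1+\eta_c^2)^{N_c/2}$. If $N_c\eta_c^2\ge1$, this is at most $\exp(3N_c\eta_c^2-I_c^2/2)$. If $N_c\eta_c^2<1$, then $I_ca_c\le3N_c\eta_c^2$ by (6). In both cases,
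$$E[\sqrt{\ell_c}\mid\mathcal F_{c-1}]\le\exp(b_c-I_c^2/2),\qquad b_c=(I_ca_c)\wedge(3N_c\eta_c^2).$$

Put $G=\sum_cb_c$. It follows that $\Lambda=\sqrt{M_K/M_0}\,\exp(S_K/2-G)$ has mean at most 1. The vector $N$ has the same law under $(p,q)$ and $(r,r)$, so $EM_0\le2\alpha$.

On the event $\mathcal E=\{G\le S_K/2+L/20\}$ we have $\varphi\le M_K\le M_0\Lambda^2e^{L/10}$. Using $\varphi\le\varphi^{1/3}$ and Hölder's inequality,
$$E[\varphi;\mathcal E]\le(2\alpha e^{L/10})^{1/3}=(2\alpha^{0.9})^{1/3}<0.65 .$$
Hence the complement of $\mathcal E$ has probability at least $1/10$. On that complement, $G\ge(L+S_K)/20$. Put $\vartheta=L/(2(L+S_K))\le1/2$. Since $\omega_c\ge\vartheta I_c$,
$$\sum_c(\omega_ca_c)\wedge(N_c\eta_c^2)\ge\vartheta G/2\ge L/80 .$$
Truncating each term at $L$ preserves this lower bound. ∎

In Lemma 2, each influence is evaluated at the observed count. Averaging over that count preserves the mean of the sum, but it might concentrate the sum on a rare event. The hybrid samples of Step 2 prevent this. The proof pairs a forward and a backward martingale, an idea we take from [17].

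**Lemma 3:** Let $g_1,\dots,g_K$ be functions of a data set with values in $[0,1]$. Let $\bar g_c$ be $g_c$ with coordinate $c$ integrated out. Then
$$E\Big[1\wedge\sum_k\bar g_{\pi(k)}(Z^{(k)})\Big]\ge\frac1{12}E\Big[1\wedge\sum_cg_c(Z)\Big].$$

*Proof:* We first record two inequalities of Lenglart type [16]. If $\xi_k\in[0,1]$ are adapted to a filtration and $\bar\xi_k$ are their conditional means given the past, then
$$E\Big[1\wedge\sum\xi_k\Big]\le2E\Big[1\wedge\sum\bar\xi_k\Big],\qquad E\Big[1\wedge\sum\bar\xi_k\Big]\le3E\Big[1\wedge\sum\xi_k\Big]. \tag{8}$$
For the first, let $\iota_k$ be the predictable indicator of $\sum_{i\le k}\bar\xi_i<1$. Then $1\wedge\sum\xi_k\le\mathbf 1\{\sum\bar\xi_k\ge1\}+\sum\iota_k\xi_k$, and $E\sum\iota_k\xi_k=E\sum\iota_k\bar\xi_k\le E[1\wedge\sum\bar\xi_k]$. For the second, interchange the roles of $\xi$ and $\bar\xi$. Take $\iota_k$ to be the indicator of $\sum_{i<k}\xi_i<1$, and use $\sum\iota_k\xi_k\le2(1\wedge\sum\xi_k)$.

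Now let $\xi_k=g_{\pi(k)}(Z^{(k)})$. Condition on $\pi$ and $Z$, and reveal $Z'_{\pi(1)},Z'_{\pi(2)},\dots$ in turn. The conditional mean of $\xi_k$ is $\bar g_{\pi(k)}(Z^{(k)})$. By (8), the left side of the lemma is at least $\frac12E[1\wedge\sum\xi_k]$.

Next condition on $Z$ and $Z'$, and reveal $\pi(K),\pi(K-1),\dots$ in turn. Just before $\pi(k)$ is revealed, the set $A_k=\{\pi(1),\dots,\pi(k)\}$ and the data set $Z^{(k)}$ are known, and $\pi(k)$ is uniform on $A_k$. The conditional mean of $\xi_k$ is therefore $G_k/k$, where $G_k=\sum_{c\in A_k}g_c(Z^{(k)})$. By (8),
$$3E\Big[1\wedge\sum_k\xi_k\Big]\ge E\Big[1\wedge\sum_k\frac{G_k}k\Big]\ge\frac1K\sum_kE[1\wedge G_k].$$
The data set $Z^{(k)}$ has the law of $Z$ and is independent of $A_k$. Also,
$$1\wedge G_k\ge \frac{G_k}{\max\{1,\sum_cg_c(Z^{(k)})\}} .$$
Averaging over $A_k$ gives $E[1\wedge G_k]\ge(k/K)E[1\wedge\sum_cg_c(Z)]$. The lemma follows because $\sum_kk/K^2\ge1/2$. ∎

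The third lemma shows that Step 3 converts a profile into a weight without knowing the mass of the cell.

**Lemma 4:** Fix a cell and drop its index. Let $u$ be a fixed function with values in $[0,1]$ and $u(0)=u(1)=0$, and define $W$ by (4). Let $N\sim\mathrm{Poi}(\lambda)$, $\Omega=Eu(N)^2$ and $\gamma=E[L\wedge W\lambda^2\eta^2]$. Then:

(i) $\gamma\ge c_1E\chi(u(N),N,\eta)$.

(ii) $E(W\lambda)^2\le C(\Omega+\gamma)$.

(iii) If $B\ge1$, $H\ge8B$ and $\tilde N\sim\mathrm{Poi}(B\lambda)$ is independent of the training data, then
$$E\big[(\tilde N-1)_+(W\tilde N-H)_+\big]\le CB^3(\Omega+\gamma)/H .$$

*Proof:* We may assume $\lambda>0$. Put $y=\lambda\eta^2\le\lambda$, and write $W=W_1+W_2$ for the two terms in (4).

*The term $W_2$.* For $j\ge2$,
$$P(V=j-2)=\kappa_jP(N=j),\qquad \kappa_j=e^{-7\lambda}8^{j-2}j(j-1)/\lambda^2 .$$
It follows that
$$E(W_2\lambda)^2=e^{-7\lambda}\Omega. \tag{9}$$
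If also $j>11\lambda$, then $e^{-7\lambda}2^{j-2}\ge1/4$ and $j(j-1)\ge\lambda^2$. Thus $\kappa_j\ge1/4$, and on the event $\{V=j-2\}$,
$$\kappa_jW_2\lambda^2\eta^2=e^{-7\lambda}2^{j-2}\cdot2^{(j-2)/2}\sqrt{j(j-1)}\,\eta^2u(j)\ge\tfrac14u(j)a(j,\eta).$$
Summing over these $j$ gives
$$\gamma\ge\tfrac14E[\chi(u(N),N,\eta);\,N>11\lambda]. \tag{10}$$

*The term $W_1$.* We have $P(N''\le2\lambda)\ge1/2$, and $N''$ is independent of $J$. Hence
$$E[L\wedge Jy]\le C\gamma\qquad\text{whenever }\lambda\ge1/720. \tag{11}$$

In view of (10), part (i) reduces to the counts $2\le j\le11\lambda$. If there is such a count, then $\lambda\ge2/11$ and (11) applies. For these $j$, (6) gives
$$\chi(u(j),j,\eta)\le11\min\{L,\ u(j)ye^{5.5y},\ y\}.$$
If $y\le1$, we use $Jy\ge u(N')y$. If $y>1$, Chebyshev's inequality shows that $|\Delta^\circ|\ge360\lambda|\eta|$ and $N^\circ\le1440\lambda$ with probability at least $1-5/720$. This event is independent of $N'$. On it, $(\Delta^\circ)^2/(16N^\circ)\ge5.5y$, so $Jy\ge\min\{y,u(N')ye^{5.5y}\}$. In both cases,
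$$E[\chi(u(N),N,\eta);\,N\le11\lambda]\le C\,E[L\wedge Jy].$$
Together with (10) and (11), this proves (i).

We claim next that
$$EJ^2\le C(\Omega+\gamma). \tag{12}$$
If $y\ge1/720$, then $J^2\le720(L\wedge Jy)$, and (11) gives the claim. If $y<1/720$, we use
$$\frac{(\Delta^\circ)^2}{8N^\circ}\le\frac{(\Delta^\circ-N^\circ\eta)^2}{4N^\circ}+\frac{N^\circ\eta^2}4$$
and (5) to obtain $EJ^2\le\sqrt2\,\Omega\,Ee^{N^\circ\eta^2/4}\le\sqrt2\,\Omega\,e^{360y}\le C\Omega$.

We also have
$$E\frac{\lambda^2}{(N''+1)^2}\le E\frac{2\lambda^2}{(N''+1)(N''+2)}\le2 .$$
Part (ii) now follows from (9) and (12).

*Part (iii).* We use
$$(W\tilde N-H)_+\le\frac2H\sum_{i=1}^2W_i^2\tilde N^2\,\mathbf 1\{W_i\tilde N>H/2\}.$$
Since $E[\tilde N^2(\tilde N-1)]=B^3\lambda^3+2B^2\lambda^2$, equation (9) bounds the contribution of $W_2$ by $CB^3\Omega/H$. The contribution of $W_1$ is at most
$$\frac2H\,EJ^2\cdot E\big[\tilde N^3;\ \tilde N>4B(N''+1)\big].$$
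If $\lambda\le1$, the last expectation is at most $CB^3$. If $\lambda>1$, the event forces $\tilde N>2B\lambda$ or $N''<\lambda/2$, so its probability is at most $2e^{-\lambda/8}$. By the Cauchy–Schwarz inequality, the expectation is then at most $CB^3\lambda^3e^{-\lambda/16}\le CB^3$. Applying (12) completes the proof. ∎

### Proof of Theorem 1

Let $\mathcal P$ denote the profiles from all $s$ repetitions. Given $\mathcal P$, let $\gamma_{jc}$ and $\Omega_{jc}$ be the quantities of Lemma 4 for repetition $j$ and cell $c$. Put
$$\Gamma_j=\sum_c\gamma_{jc},\qquad \Gamma=\frac1s\sum_j\Gamma_j,\qquad \bar\Omega=\frac1s\sum_{j,c}\Omega_{jc}.$$
Given $\pi$, each hybrid sample has the law of $Z$. Hence $E\Omega_{jc}=E\omega_c^2$, and $E\bar\Omega\le L$ by (3). In particular,
$$E\frac{\bar\Omega+\Gamma}{L+\Gamma}\le2. \tag{13}$$

Apply Lemma 3 with $g_c=\chi(\omega_c,N_c,\eta_c)/L$. Together with Lemma 2 and Lemma 4(i), it gives $E[L\wedge\Gamma_j]\ge c_2L$. The $\Gamma_j$ are independent and identically distributed, so Chebyshev's inequality gives
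$$P(\Gamma<c_2L/2)\le4/(c_2s).$$

Let $A=\sum_c\hat w_c\lambda_c^2\eta_c^2$. Then
$$A\ge\frac1s\sum_{j,c}L\wedge\big(W_c^{(j)}\lambda_c^2\eta_c^2\big).$$
Given $\mathcal P$, the terms on the right are independent. The right side has conditional mean $\Gamma$ and conditional variance at most $L\Gamma/s$. On $\{\Gamma\ge c_2L/2\}$, it follows that $P(A<\Gamma/2\mid\mathcal P)\le8/(c_2s)$.

By convexity and Lemma 4(ii), $E[\sum_c(\hat w_c\lambda_c)^2\mid\mathcal P]\le C(\bar\Omega+\Gamma)$. By (13) and Markov's inequality, $\sum_c(\hat w_c\lambda_c)^2\le C(L+\Gamma)/\delta$ with probability at least $1-\delta/4$.

Take $s\ge48/(c_2\delta)$. With probability at least $1-\delta/2$, we then have
$$\Gamma\ge c_2L/2,\qquad A\ge\Gamma/2,\qquad \sum_c(\hat w_c\lambda_c)^2\le C\Gamma/\delta. \tag{14}$$
On this event,
$$nR(\hat w)=\frac{A}{\big(2\sum_c(\hat w_c\lambda_c)^2\big)^{1/2}}\ge c_0\sqrt{\delta L}. \qquad ∎$$

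### Proof of Theorem 2

The level follows from Lemma 1(a). For the power, let $B=m/n$, which we may assume is at least 64, and let $H=B^{3/2}\ge8B$.

Given the training data, $U(\hat w)$ has mean $B^2A$. On the event (14), $mR(\hat w)\ge c_0B\sqrt\delta$. For $B\ge C\delta^{-3/2}$, Lemma 1(c) shows that on this event $U(\hat w)>B^2\Gamma/4$, except with conditional probability $\delta/4$.

The last two terms of (1) are convex in $w$. By Lemma 4(ii) and (iii), their sum at $w=\hat w$ has conditional mean at most $CB^3(\bar\Omega+\Gamma)/H$ given $\mathcal P$. By (13), this sum is at most $CB^{3/2}(L+\Gamma)/\delta$, except with probability $\delta/4$.

Thus, with probability at least $1-\delta$,
$$t_\alpha(\hat w)\le CB^{3/2}\Gamma/\delta\qquad\text{and}\qquad U(\hat w)>B^2\Gamma/4 .$$
For $B\ge C/\delta^2$ with $C$ large enough, these inequalities imply rejection. ∎

### Proof of Remark 1

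Step 3 uses two values of each profile, and each value involves at most $K$ influences. We have $\alpha\le M_c\le2$ and $I_c^2=2-2E_c^0\sqrt{M_c/M_{c-1}}$. By Hoeffding's inequality, nested Monte Carlo averages estimate $I_c^2$ within $1/K$, with failure probability at most $1/(2K)$, from a number of calls polynomial in $K$ and $1/\alpha$.

Add $1/K$ to each estimate, clip it to $[0,2]$, and set it to zero if $N_c\le1$. Use the results in (2), with one random seed per repetition, drawn independently of the data. Then (3) holds for every seed.

For each data set, with probability at least $1/2$ all the estimates lie in $[I_c^2,I_c^2+2/K]$. Each $\omega_c$ is then at least half its exact value. Lemma 2 therefore holds with $L/3200$ in place of $L/800$. Lemma 3 applies for each fixed seed, and the rest of the proofs is unchanged. ∎

### Proof of Theorem 3

An exchange does not change the law of $(N_c,|\Delta_c|)_{c\le K}$. A split weighted test with a sign-blind training rule therefore has the same power at a pair and at all its exchanges. This proves the first inequality.

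For the second, take a test of level $\alpha$ with power at least $3/4$ throughout $\mathcal A^\pm$. Average it over the $2^K$ ways of swapping $X_c$ and $Y_c$ in the data. The result is sign-blind and has level $\alpha$. Its power at a member of $\mathcal A$ is an average of powers on $\mathcal A^\pm$, so it detects every member of $\mathcal A$. Apply Theorem 2 with $\delta=1/4$. ∎

### Proof of Theorem 4

We build a sign-blind test on a Poisson sample of size $C(n+\varepsilon^{-2}L)$, using independent parts of the sample for its components.

A *run* takes a Poisson sample of size $200n$ and swaps $X_c$ and $Y_c$ on a uniformly random set $\mathcal S$ of cells. It then applies $\psi$ to $n$ randomly chosen observations from each side, and accepts if either side has too few. Let $\varphi_1$ reject if two independent runs both reject. Let $\varphi_2$ be the weighted test with $w\equiv1$ and level $\alpha/2$ on a sample of size $C\varepsilon^{-2}L$. Let $\varphi$ reject if either of these tests does. Then $\varphi$ is sign-blind, and its level is at most $\alpha^2+\alpha/2\le\alpha$.

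Let $(p,q)$ satisfy the hypothesis. If $\|p-q\|_2^2>\varepsilon^2/5$, then $R(1)\ge\varepsilon^2/15$, and $\varphi_2$ has power at least $9/10$ by Lemma 1(c).

Otherwise, $\sum_{c\in\mathcal S}(p_c-q_c)$ has mean zero and variance at most $\varepsilon^2/20$. Its absolute value is thus at most $\varepsilon$ with probability at least $19/20$. Given such a set $\mathcal S$, each side has a Poisson number of observations with mean at least $100n$. By Chebyshev's inequality, both sides have at least $n$ observations with probability at least $0.979$. The selected observations are then independent draws from an $\varepsilon$-exchange of $(p,q)$. So a run accepts with probability at most $0.05+0.021+0.05$, and $\varphi_1$ has power at least $3/4$.

In both cases $\varphi$ detects $(p,q)$. Theorem 2, applied with $\delta/2$, gives a split weighted test of total size $m=C\delta^{-2}(n+\varepsilon^{-2}L)$.

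To run it on fixed samples of size $\lceil2m\rceil$, draw two independent $\mathrm{Poi}(m)$ numbers and use that many observations. Accept if either number exceeds $2m$. This does not increase the level, and it reduces the power by at most $2/m\le\delta/2$. ∎

### Proof of Theorem 5

Let $w^{(0)}$ be the indicator of the first two cells, and let $w^{(1)}$ be the indicator of the others. Let $\mathcal W$ consist of $w^{(0)}$ and all weights that vanish on the first two cells and take values in $\{1,2\}$ elsewhere.

(a) Every $w\in\mathcal W$ other than $w^{(0)}$ satisfies $R(w)\le2R(w^{(1)})$. Reject if the weighted test of level $\alpha/2$ rejects for $w^{(0)}$ or for $w^{(1)}$. By Lemma 1, this sign-blind test detects all of $\mathcal A$ with a sample of size $O(n)$. Now apply Theorem 2.

(b) Let $(p_1,p_2)=(1/n,0)$ and $(q_1,q_2)=(0,1/n)$. Put $p_c=q_c=(1-1/n)/k$ on $k$ further cells, and zero on the rest. Then $R(w^{(0)})=1/n$, so the pair lies in $\mathcal A$. Since $|\Delta_c^2-N_c|\le N_c(N_c-1)$, on the training sample
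$$E\,T(w^{(0)})^2\le\tfrac12\sum_{c\le2}EN_c(N_c-1)=(k/n)^2=o(k).$$

On the $k$ further cells, the data are independent and identically distributed, with $EN_c\in[1,2]$. The variables $\Delta_c^2-N_c$ have mean zero and bounded variance, and each equals 2 with probability bounded away from zero. Choose $w\in\mathcal W$ that equals 2 on those of these cells where $\Delta_c^2>N_c$, and equals 1 on all other cells after the first two. By Chebyshev's inequality, $U(w)\ge c_3k$ and $\hat\sigma^2(w)\le Ck$ with probability tending to one.

Hence $T(w)\ge c_4\sqrt k>|T(w^{(0)})|$ with probability tending to one. The selected weight then vanishes wherever $p\ne q$. By Lemma 1(a), the power is at most $\alpha+o(1)$. ∎
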